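\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Adaptive Observation-Based Reinforcement Learning for Analytic Systems: Near-Minimax Excess Cost under Bounded Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output-feedback reinforcement learning (RL) for a chain of $n$ integrators whose drift and control coefficient contain unknown linear parameters. The output is corrupted by arbitrary noise of small amplitude $\nu$. The system and the cost are analytic, the initial state and the parameter lie in known compact sets, and every admissible plant has a value function with locally Lipschitz gradient. An adaptive observer with a low-energy probe is combined with a convex critic, and no excitation or rank condition is assumed. The excess cost up to time $T$ is shown to be $O(\nu^{1/(n+d)}+\nu^2T)$, where $d$ is computed from Taylor coefficients of the regressors. Examples show that this exponent is optimal for every $n\ge2$ and $d\ge0$. Moreover, whenever the optimal initial input depends on the parameter, a suitable value of one design constant brings the first term within a factor $O(\log(1/\nu))$ of the minimax excess cost over all causal controllers. Without noise, the state and its estimation error converge exponentially to zero.
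\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) identifies a plant online and uses the model to evaluate the Bellman error (BE) at states that have not been visited \cite{KWD}. Concurrent learning \cite{Chow} allows the identification to rest on a rank condition for recorded data instead of persistence of excitation.

Ran and Xie \cite{RX} developed such a scheme for a chain of integrators of which only the first state is measured. Their main result \cite[Theorem~2]{RX} gives practical convergence of the observer and uniform ultimate boundedness of the state and of the network weight errors. It assumes a noise-free output, a known control coefficient, a history stack of full rank, and an eigenvalue condition on the extrapolated regressors. Its proof also restricts the learning gains. The cost paid during learning is not estimated.

Other output-feedback designs \cite{Self,Ogri} also obtain ultimate boundedness under excitation conditions. Recently, convergence of policy and value iteration and practical stability were proved for a much wider class of nonaffine systems \cite{Gao}. On the estimation side, the adaptive observer of \cite{Bin} is input-to-state stable with respect to measurement noise, and \cite{Tagh} treats regressors evaluated at estimated states under finite excitation. Optimal learning rates are known in stochastic discrete-time problems with measured state, for example \cite{SF,Wag}. To our knowledge, the following question has remained open for the plants of \cite{RX}: how much cost must be paid for learning when the output is known only up to an error $\nu$, and which controller pays no more?

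We answer it for analytic systems with known compact sets of initial states and parameters, under Assumptions A1 and A2 below. The contributions are as follows.
\begin{enumerate}[1)]
\item An adaptive observer is designed that estimates the state, the drift and the control coefficient from noisy output data. It uses one explicit probe, whose shape depends only on $n$, and it needs no rank condition (Theorem 1).
\item The resulting RL scheme keeps the state near the optimal trajectory, with an ultimate bound proportional to the noise. Its excess cost is $O(\nu^{1/(n+d)}+\nu^2T)$. The rank and eigenvalue conditions of \cite{RX} are removed, and without noise ultimate boundedness of the state becomes exponential convergence (Theorem 2).
\item The exponent $1/(n+d)$ is optimal under a nondegeneracy condition (Theorem 3), which we verify for the example of \cite{RX} on suitable initial sets. Without that condition the suitably tuned scheme is still minimax optimal up to a logarithmic factor, provided that the optimal initial input depends on the parameter (Corollary 1).
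\end{enumerate}
These gains have a price. We assume more smoothness than \cite{RX}, we evaluate integrals, and we inject a probe. The probe has small energy and is included in the cost.

Several tools are borrowed. Batch least squares with certainty equivalence is used in \cite{KK}. Convex programs over subsolutions of the Bellman equation are used in \cite{dFVR,Las}. Comparison with the hardest two-point problem comes from statistics \cite{DL}. The control of an analytic family by finitely many Taylor coefficients is the Bautin ideal method \cite{FY}, and Definition 1 adapts the nonholonomic order of sub-Riemannian geometry \cite{Bel}.

Section \ref{S2} formulates the problem. Sections \ref{S3} and \ref{S4} treat the observer and the controller. Section \ref{S5} gives examples, and Section \ref{S6} concludes.

\section{Problem Formulation}\label{S2}

\subsection{Notations and Definitions}

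The Euclidean norm is $|\cdot|$, and $\|v\|=\sup_t|v(t)|$ for a signal $v$. For a polynomial $P$, $\|P\|$ is the largest modulus of a coefficient. The pair $(A,B)$ is a chain of $n$ integrators, and
\[
S_\tau={\rm diag}(\tau^n,\tau^{n-1},\dots,\tau).
\]
Positive constants $c,C$, and those in $O(\cdot)$, may change between lines. Unless stated otherwise, they depend only on the known problem data and on the numbers $d$ and $M$ introduced below.

\emph{Definition 1:} Give $t$ the weight $1$ and $z_i$ the weight $n+1-i$. The \emph{order} of a function $\varphi$ at $x_0$ is the least weight of a monomial that occurs in the Taylor series of $\varphi(e^{At}x_0+z)$ at $(t,z)=0$. It is infinite if the series vanishes.

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{plant}
\dot x=Ax+BF_W(x,u),\quad y=x_1+v,\quad x(0)=x_0,
\end{equation}
with scalar input $u$ and measurable noise $v$, where
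\begin{gather*}
F_W(x,u)=f_W(x)+g_W(x)u,\\
f_W=f_0+W_f\T\Phi,\qquad g_W=g_0+W_g\T\Psi .
\end{gather*}
The parameter $W=(W_f,W_g)$ and the state $x_0$ are unknown. In \cite{RX}, $v=0$ and $W_g$ is absent. Let $V_W(x_0)$ be the infimum of $\int_0^\infty(Q(x)+Ru^2)\,dt$, where $R>0$. The Hamilton--Jacobi--Bellman (HJB) equation is $H_W(x,\nabla V)=0$, with
\[
H_W(x,\pi)=Q(x)+\pi\T(Ax+Bf_W(x))-\frac{(g_W(x)\pi_n)^2}{4R}.
\]

\emph{Assumption A1:} The known functions $f_0,g_0,\Phi,\Psi,Q$ are real analytic on $\R^n$. The functions $f_0,\Phi,Q$ vanish at $0$, and $Q(x)\ge q_0|x|^2$ with $q_0>0$. The components of $\Phi$ are linearly independent functions, and so are those of $\Psi$.

\emph{Assumption A2:} We have $x_0\in\X_0$ and $W\in\W$ for known compact sets $\X_0,\W$. For each $W\in\W$, $g_W$ has no zero, and the HJB equation has a positive definite, radially unbounded solution with locally Lipschitz gradient.

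This solution is $V_W$, and the optimal policy is $u_W=-g_W\partial_nV_W/(2R)$. The \emph{excess cost} is
\begin{align}
\Rg(T)&=\int_0^T(Q+Ru^2)\,dt+V_W(x(T))-V_W(x_0)\nonumber\\
&=R\int_0^T(u-u_W(x))^2dt .\label{regret}
\end{align}
A \emph{controller} is any causal map from $y$ to a locally square integrable $u$ for which the closed loop has a unique maximal solution. We put $\Rg(T)=\infty$ if this solution does not exist on $[0,T]$. We use two benchmarks, with infima over all controllers:
\begin{align*}
\Rg^*(\nu)&=\inf\ \sup_{\X_0\times\W}\ \sup_{\|v\|\le\nu}\Rg(1),\\
\omega(\nu)&=\sup_{W'\in\W}\ \inf\ \max_{\{W,W'\}}\ \sup_{\|v\|\le\nu}\Rg(1).
\end{align*}
The first is the minimax excess cost. The second depends on the true pair $(x_0,W)$. Its controller knows $x_0$ and has only two candidate plants, so $\omega\le\Rg^*$.

\emph{Problem 1 (Estimation):} Estimate $x$ and $W$ from $u$ and $y$ without assuming that the data are exciting.

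\emph{Problem 2 (Control):} Regulate (\ref{plant}) and learn the optimal policy at an excess cost comparable to these benchmarks.

Let $d(x_0)$ be the largest order at $x_0$ of a nonzero function $w\T\Phi$ or $w\T\Psi$. It is finite, by analyticity and finite dimension. The inequality $d(x_0)\le d$ says that two matrices of Taylor coefficients have full rank, which is an open condition on $x_0$. We can therefore fix an integer $d$ with
\begin{equation}\label{d}
d\ge\max_{\X_0}d(x_0),\qquad n+d\ge2 .
\end{equation}

\emph{Lemma 1:} $V_W(x)$ is analytic in $(x,W)$ near $\R^n\times\W$. Optimal trajectories satisfy $|x(t)|\le Ce^{-ct}|x(0)|$, uniformly for $W\in\W$ and $x(0)$ in a bounded set.

\emph{Proof:} Fix $W_0\in\W$ and a ball $\mathcal B$ centered at $0$. Let $V$ be the solution in A2 and $\phi_t$ its closed-loop flow. Choose a larger closed ball $\mathcal B'$ with $\min_{\partial\mathcal B'}V>\sup_{\mathcal B}V$.

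Differentiating the HJB equation almost everywhere shows that $(x,\nabla V(x))$ solves Hamilton's equations along almost every orbit of the locally bi-Lipschitz flow $\phi_t$. By continuity it does so along every orbit. The linearized problem at $0$ is controllable and has a positive definite state weight. Hence the origin is a hyperbolic equilibrium of Hamilton's equations. Its local stable manifold is a Lagrangian graph $\pi=\pi^s(\zeta,W)$ in $\{H_W=0\}$, analytic near $(0,W_0)$, with $\partial_\zeta\pi^s(0,W_0)>0$. This is the analytic stable manifold theorem with parameters; see \cite{Lukes,vdS} for its use in optimal control. Since the orbits above tend to the origin, $\nabla V=\pi^s(\cdot,W_0)$ near $0$.

Choose $T_1$ such that $\phi_{T_1}(\mathcal B')$ lies in this neighborhood. Following Hamilton's equations backward from $(\zeta,\pi^s(\zeta,W))$ for time $T_1$ gives an analytic map $(\zeta,W)\mapsto(X,\pi)$. The map $X(\cdot,W_0)$ has the Lipschitz inverse $\phi_{T_1}$, so its Jacobian is invertible. By the implicit function theorem and compactness, $\pi$ is an analytic function of $(X,W)$ near $\mathcal B'\times\{W_0\}$. Its graph is Lagrangian and lies in $\{H_W=0\}$. Thus $\pi=\nabla\widetilde V_W$ for an analytic family of HJB solutions, with $\widetilde V_W(0)=0$, $\nabla\widetilde V_W(0)=0$ and $\widetilde V_{W_0}=V$.

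For $W$ near $W_0$ we still have $c|x|^2\le\widetilde V_W\le C|x|^2$ on $\mathcal B'$ and $\min_{\partial\mathcal B'}\widetilde V_W>\sup_{\mathcal B}\widetilde V_W$. From $x\in\mathcal B$, the associated feedback keeps the state in $\mathcal B'$, converges exponentially, and costs $\widetilde V_W(x)$. Any trajectory of finite cost comes arbitrarily close to $0$. By completing the square, it costs at least $\widetilde V_W(x)$ if it stays in $\mathcal B'$. Otherwise its return from $\partial\mathcal B'$ costs more. Hence $\widetilde V_W=V_W$ on $\mathcal B$. A finite cover of $\W$ completes the proof. \eop

We fix two closed balls centered at $0$. The ball $\X_1$ contains the unit neighborhood of every optimal trajectory from $\X_0$. The ball $\X$ contains every optimal trajectory from $2\X_1$. Both requirements refer to all $W\in\W$.

\emph{Remark 1 (Local Parameter Sets):} A2 is used only through Lemma 1 and the nonvanishing of $g_W$ on $\X$. By the proof above, both persist on a small neighborhood of $\W$. Thus, if $\W$ is a sufficiently small ball, it suffices to check A2 at its center. For the other parameters $\Rg$ is defined by the first line of (\ref{regret}). It is nondecreasing, and the second line holds while $x\in\X$.

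\section{Multiscale Adaptive Observation}\label{S3}

\subsection{Observer Design}

The design uses a small constant $h<1$, a large constant $\Lambda\ge1$, and a parameter $\eps\le h/2$. Put $\ell=\log_2(1/\eps)$, $K=\lfloor\log_2(h/\eps)\rfloor$, and
\begin{gather*}
h_k=2^k\eps,\quad t_k=h_k-\eps,\quad I_k=[t_k,t_{k+1}),\\
b_k=2^{-2k/3}+(2^k\ell)^{-1/2},\qquad a_k=\Lambda b_k .
\end{gather*}
Learning takes place on $I_0,\dots,I_{K-1}$, and $a_k$ is the probe amplitude on $I_k$. For $k<K$ we have $b_k/2\le b_{k+1}\le b_k$, $b_k\ge\max\{2^{-k},\sqrt{\eps/\ell}\}$, and
\begin{equation}\label{sums}
\sum_{j<K}h_jb_j^2\le C\eps,\qquad \sum_{j\le k}h_jb_j\le Ch_kb_k\le C\sqrt\eps .
\end{equation}
With Euler's function $\Gamma$, define on $[0,1]$
\begin{gather*}
\xi_1(s)=c_ps^n(1-s)^n\Gamma(1+s),\\
\xi=(\xi_1,\xi_1',\dots,\xi_1^{(n-1)})\T,\qquad p=\xi_1^{(n)} .
\end{gather*}
Here $c_p>0$ is so small that $|p|\le1$ and $|g_W(x_0)\xi|\le1/2$ for all $(x_0,W)\in\X_0\times\W$. The probe on $I_k$ is $a_kp_k(t)$, where $p_k(t)=p((t-t_k)/h_k)$.

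At time $t_{k+1}$ the observer makes $J\ge1$ sweeps over the data from $I_k$. Let $\Pi$ be the projection onto $\X_1$, and let $\chi^0=0$. Sweep $j$ solves
\begin{equation}\label{LS}
\begin{aligned}
&\min_{\chi(t_k)\in\R^n,\ W'\in\W}\ \int_{I_k}(y-\chi_1)^2dt\\
&\text{subject to }\ \dot\chi=A\chi+BF_{W'}(\Pi\chi^{j-1},u),
\end{aligned}
\end{equation}
and $\chi^j$ is a minimizing trajectory. Ties are broken by any fixed rule. The outputs are the last minimizing parameter, denoted $\wh W_{k+1}$, and $\wh x(t_{k+1})=\chi^J(t_{k+1})$.

\emph{Remark 2 (Linear Regression):} The trajectory $\chi$ is affine in the unknowns. Each sweep is therefore a constrained linear least-squares problem, which is convex if $\W$ is convex. The output is never differentiated.

\emph{Remark 3 (Choice of the Probe):} We use two properties. First, $\xi(0)=\xi(1)=0$. Second, no nonzero polynomial vanishes identically on the curve $(s,\xi(s),p(s))$. Indeed, the derivatives of $\xi_1$ and of $\Gamma(1+s)$ are related by an invertible triangular matrix of rational functions. By H\"older's theorem \cite{Hol}, $\Gamma$ satisfies no nontrivial polynomial differential equation with rational coefficients.

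\subsection{Convergence Analysis}

Let $(x^*(t),u^*(t))$ be the optimal pair for the true $(x_0,W)$. For $W'\in\W$ define
\[
\Delta_{W'}=F_{W'}-F_W,\qquad E_{W'}(t)=u_{W'}(x^*(t))-u^*(t).
\]
We measure the model error on a tube around the optimal pair:
\[
N_{W'}(\tau,a)=\max\big|\Delta_{W'}(x^*(t)+aS_\tau z,\,u^*(t)+aq)\big|,
\]
where the maximum is over $0\le t\le4\tau$, $|z|\le1$ and $|q|\le1$.

We use the following facts on the ring of holomorphic germs at a point $\theta_0$ \cite[Ch.~II]{GR}. It is Noetherian. Every ideal $\mathcal I$ equals $\bigcap_j(\mathcal I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal (Krull's theorem). Finally, let $\mathcal I$ be generated by finitely many functions $G_i$ holomorphic on a neighborhood $U$ of $\theta_0$. By Cartan's theorem on division with bounds, there are a neighborhood $U'$ of $\theta_0$ and a constant $C$ such that
\begin{equation}\label{cartan}
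|G(\theta)|\le C\sup_U|G|\,\max_i|G_i(\theta)|,\qquad\theta\in U',
\end{equation}
for every bounded holomorphic $G$ on $U$ whose germ lies in $\mathcal I$.

\emph{Lemma 2:} Let $\mathcal P$ be a compact subset of a real Euclidean space. The constants below depend on $G$ and $\mathcal P$.

(a) Let $G(\theta,\zeta)$ be analytic near $\mathcal P\times\{0\}$. There is an integer $D$ with the following property. For $\theta\in\mathcal P$ and every diagonal matrix $S$ of sufficiently small norm $|S|$, the Taylor polynomial $P$ of degree $D$ of $G(\theta,S\,\cdot)$ satisfies
\[
|G(\theta,S\zeta)-P(\zeta)|\le C|S|\,\|P\|,\qquad|\zeta|\le5 .
\]

(b) Suppose that each point of $\mathcal P$ has a complex neighborhood $U$ such that $G(\theta,t)$ is bounded and analytic on $U\times[0,\infty)$ and holomorphic in $\theta$. Then for each $h>0$,
\[
\sup_{t\ge0}|G(\theta,t)|\le C_h\sup_{0\le t\le h}|G(\theta,t)|,\qquad\theta\in\mathcal P .
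\]

\emph{Proof:} (a) Write $S=\rho S'$ with $\rho=|S|$, and regard $\mu=(\theta,S')$ as a parameter in a compact set. Expand $G(\theta,S'\zeta)=\sum_\alpha c_\alpha(\mu)\zeta^\alpha$. Cauchy's estimates give $|c_\alpha|\le C^{|\alpha|+1}$ on a complex neighborhood of that set. At each point, finitely many $c_\alpha$ generate the ideal of all of them. By (\ref{cartan}) and a finite cover, there is a $D$ with
\[
|c_\alpha(\mu)|\le C^{|\alpha|+1}\bar c(\mu),\qquad \bar c=\max_{|\beta|\le D}|c_\beta| .
\]
For small $\rho$ the remainder is at most $C\rho^{D+1}\bar c$, whereas $\|P\|\ge\rho^D\bar c$.

(b) At $\theta_0\in\mathcal P$, let $\mathcal I$ be generated by the germs $G(\cdot,t)$, $0\le t\le h$. Finitely many of them suffice. The class of $G(\cdot,t)$ modulo $\mathcal I+\mathfrak m^j$ is an analytic function of $t$ with values in a finite-dimensional space. It vanishes on $[0,h]$, hence for all $t\ge0$. Thus every $G(\cdot,t)$ lies in $\mathcal I$. Apply (\ref{cartan}) and take a finite cover. \eop

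\emph{Lemma 3:} If $0<\tau\le1$ and $0<b\le\min\{1,a\}$, then
\[
N_{W'}(\tau,a)\ge c\,b^{d+1}\tau^d|W'-W| .
\]

\emph{Proof:} Let $\mathcal B_\rho=\{e^{At}x_0+S_\rho z:0\le t\le\rho,\ |z|\le1\}$. By (\ref{d}) and compactness, the series of $w\T\Phi$ in Definition 1 has a coefficient of weight at most $d$ and modulus at least $c|w|$. The terms of higher weight contribute $O(\rho^{d+1}|w|)$ on $\mathcal B_\rho$. Equivalence of norms on polynomials of bounded degree gives $\max_{\mathcal B_\rho}|w\T\Phi|\ge c\rho^d|w|$ for small $\rho$. The same holds for $\Psi$.

Since $\dot x_n^*$ is bounded,
\begin{equation}\label{box}
|S_\rho^{-1}(x^*(t)-e^{At}x_0)|\le C,\qquad 0\le t\le4\rho .
\end{equation}
Take $\rho=c'b\tau$ with a small constant $c'$. Each point of $\mathcal B_\rho$ then has the form $x^*(t)+aS_\tau z$ with $t\le\tau$ and $|z|\le1$. At such a point, taking $q=\pm1$ gives $a|g_{W'}-g_W|\le N_{W'}$. Taking $q=0$ then gives $|f_{W'}-f_W|\le CN_{W'}/b$. The claim follows. \eop

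\emph{Theorem 1:} Under A1 and A2 there are $\eta,h^*,C_1>0$, independent of $h,\Lambda,\eps$, with the following property. Let $h\le h^*$, $k<K$, $a_kh_k\le h$, $\|v\|\le\nu$ and $2^{-J}\le\nu$. Suppose that
\begin{equation}\label{close}
|u-u^*-a_jp_j|\le\eta a_j\quad\text{on }I_j,\quad 0\le j\le k .
\end{equation}
Then $|x-x^*|\le C_1a_kh_k$ on $[0,t_{k+1}]$, and
\begin{gather}
h_k^nN_{\wh W_{k+1}}(h_k,a_k)\le C_1\nu,\label{est1}\\
|x(t_{k+1})-\wh x(t_{k+1})|\le C_1\nu h_k^{1-n}.\label{est2}
\end{gather}

The controller of Section \ref{S4} will enforce (\ref{close}).

\emph{Proof: Step 1 (The trajectory).} Take $\eta\le1$. While $x\in\X_1$,
\[
F_W(x,u)-F_W(x^*,u^*)=g_W(x)(u-u^*)+O(|x-x^*|).
\]
Gronwall's inequality and (\ref{sums}) give $|x-x^*|\le Ca_jh_j\le Ch$ on $[0,t_{j+1}]$ for $j\le k$. Thus $x$ stays in $\X_1$ for small $h$. With $\gamma=g_W(x_0)$, the right-hand side above equals $a_j(\gamma p_j+O(\eta+h))$ on $I_j$.

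The response of the integrator chain to $a_j\gamma p_j$ is $a_j\gamma S_{h_j}\xi$ on $I_j$. It is zero afterwards, because $\xi(1)=0$. The error terms contribute at most $C(\eta+h)h_k^{n-i}\sum_{j\le k}a_jh_j$ to the $i$th state. Hence, for $t=t_k+h_ks$ with $0\le s\le1$,
\begin{equation}\label{shape}
x(t)=x^*(t)+a_kS_{h_k}\big(\gamma\xi(s)+O(\eta+h)\big).
\end{equation}

\emph{Step 2 (The trajectory determines the model error on the tube).} Apply Lemma 2(a), with $\theta=(x_0,W,W')$, to the two functions of $(t,z)$
\[
\Delta_{W'}(x^*(t)+z,u^*(t)),\qquad (g_{W'}-g_W)(x^*(t)+z).
\]
They are analytic by Lemma 1. Use $S={\rm diag}(h_k,a_kS_{h_k})$, for which $|S|\le h$. Let $P_0,P_1$ be the resulting polynomials, and put $P=P_0+a_kqP_1$. For $0\le s\le4$, $|z|\le1$ and $|q|\le2$,
\begin{multline*}
\Delta_{W'}(x^*(h_ks)+a_kS_{h_k}z,\,u^*(h_ks)+a_kq)\\
=P(s,z,q)+O(h\|P\|).
\end{multline*}
Let $w(s)$ be the value of $\Delta_{W'}(x,u)$ at time $t_k+h_ks$, and let $o=t_k/h_k\in[0,1]$. By (\ref{close}) and (\ref{shape}),
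\begin{equation}\label{w}
w(s)=P(o+s,\gamma\xi(s),p(s))+O((\eta+h)\|P\|).
\end{equation}
On $L^\infty(0,1)$ define the norm
\[
[w]=\min\{\|e\|_{L^2(0,1)}:e^{(n)}=w\}\le\sup|w| .
\]
By Remark 3, the first term in (\ref{w}) has positive norm when $P\ne0$. The triples $(P,o,\gamma)$ with $\|P\|=1$ lie in a compact set on which $\gamma\neq0$, so this norm is at least $c\|P\|$. For small $\eta$ and $h$ we obtain $\|P\|\le C[w]$. Consequently, for all $W'\in\W$,
\begin{equation}\label{norming}
N_{W'}(h_k,a_k)+\sup|w|\le C[w].
\end{equation}

\emph{Step 3 (The sweeps contract).} Put $m_j=h_k^{n-1}\sup_{I_k}|\chi^j-x|$, so that $m_0\le C$. The Lipschitz constant of $F_{W'}(\cdot,u)$ on $\X_1$ is $O(1+a_k)$, and $h_k(1+a_k)\le2h$. For any candidate in (\ref{LS}), the error $e=\chi_1-x_1$, as a function of $s$, therefore satisfies
\begin{equation}\label{en}
e^{(n)}=h_k^nw+O(hm_{j-1}).
\end{equation}
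Let $\beta=\nu+hm_{j-1}$. The candidate $(x(t_k),W)$ has $w=0$, so its residual in $L^2(ds)$ is $O(\beta)$. Hence the minimizer has $\|e\|_{L^2}\le C\beta$, and (\ref{en}) gives $h_k^n[w]\le C\beta$. By (\ref{norming}) and (\ref{en}),
\[
h_k^nN_{W'}(h_k,a_k)+\sup|e^{(n)}|\le C\beta
\]
for the minimizer. Taylor's formula and equivalence of norms on polynomials now bound $e,\dots,e^{(n-1)}$ by $C\beta$. Since $e^{(i-1)}=h_k^{i-1}(\chi_i-x_i)$, we get $m_j\le C\beta\le C\nu+m_{j-1}/2$ for small $h$. Thus $m_{J-1}$ and $m_J$ are $O(\nu+2^{-J})=O(\nu)$. This proves (\ref{est1}) and (\ref{est2}). \eop

\section{Reinforcement Learning-Based Near-Minimax Control}\label{S4}

\subsection{Control Design}

The critic is $\Theta\T\psi(x)$, where $\psi$ is of class $C^2$ and vanishes at $0$ together with its gradient. The weight $\Theta$ ranges over a compact convex set $\mathcal K$. We choose $\psi$ and $\mathcal K$ with two properties. First, the Hessians of all critics and of all $V_{W'}$ are bounded on $\X$ by a constant $M$ independent of $\eps$. Second, for some $0<\varsigma\le\eps/\ell$, each $W'\in\W$ has a weight $\Theta_{W'}\in\mathcal K$ with
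\begin{equation}\label{approx}
|\nabla(\Theta_{W'}\T\psi-V_{W'})(x)|\le\varsigma|x|\quad\text{on }\X .
\end{equation}
Such a choice always exists. By Lemma 1 and polynomial approximation in $C^2$, one can take the monomials of degrees $2$ up to a sufficiently large number, and all weights that obey the Hessian bound.

The BE for the model $W'$ is $\delta(x,\Theta)=H_{W'}(x,\nabla(\Theta\T\psi))$. It is concave in $\Theta$. Since $|\partial_\pi H_{W'}|\le M_1|x|$ for $x\in\X$, $|\pi|\le M|x|$ and some constant $M_1$, we have
\begin{equation}\label{feas}
\delta(x,\Theta_{W'})\ge-M_1\varsigma|x|^2 .
\end{equation}
The quotients $\delta/|x|^2$ and $(\Theta\T\psi-V_{W'})/|x|^2$ are equicontinuous in polar coordinates, uniformly in $(\Theta,W')$. We take a finite set of extrapolation points $x^i\in\X\setminus\{0\}$ so fine that each $x\in\X\setminus\{0\}$ has a point $x^i$ at which all these quotients differ from their values at $x$ by at most $\varsigma$. We require $x^i\in2\X_1$ if $x\in2\X_1$.

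Let $\mathcal F$ be the convex set of $\Theta\in\mathcal K$ such that $\delta(x^i,\Theta)\ge-M_1\varsigma|x^i|^2$ for all $i$. The critic solves the convex programs
\begin{equation}\label{critic}
\begin{aligned}
\overline V_i&=\max_{\Theta\in\mathcal F}\Theta\T\psi(x^i),\qquad x^i\in2\X_1,\\
\wh\Theta&\in\arg\min_{\Theta\in\mathcal F}\ \max_{x^i\in2\X_1}\frac{\overline V_i-\Theta\T\psi(x^i)}{|x^i|^2}.
\end{aligned}
\end{equation}
The actor is $\wh u_{W'}=-g_{W'}\partial_n(\wh\Theta\T\psi)/(2R)$.

Start with $\wh x(0)=0$ and any $\wh W_0\in\W$. On $I_k$, $k<K$, apply
\begin{equation}\label{learn}
\begin{aligned}
\dot{\wh x}&=A\wh x+BF_{\wh W_k}(\wh x,\wh u_{\wh W_k}(\wh x)),\\
u&=\wh u_{\wh W_k}(\wh x)+a_kp_k ,
\end{aligned}
\end{equation}
and update both estimates at $t_{k+1}$ by (\ref{LS}). For $t\ge t_K$, put $\wh W=\wh W_K$ and apply
\begin{equation}\label{reg}
\dot{\wh x}=A\wh x+BF_{\wh W}(\wh x,u)+L(y-\wh x_1),\quad u=\wh u_{\wh W}(\wh x).
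\end{equation}
The gain $L$ places all eigenvalues of $A+B\nabla f_{\wh W}(0)\T-L[1\ 0\cdots0]$ at $-1$. It is continuous in $\wh W$, and it stays bounded as $\eps\to0$.

\subsection{Convergence Analysis}

\emph{Lemma 4:} For $W'\in\W$ and $x\in\X_1$,
\[
|\wh u_{W'}(x)-u_{W'}(x)|\le C\sqrt\varsigma\,|x| .
\]

\emph{Proof:} Let $\Theta\in\mathcal F$. Then $\delta\ge-C\varsigma|x|^2$ on $\X$. Along any trajectory of the model in $\X$,
\[
\tfrac{d}{dt}\Theta\T\psi+Q+Ru^2\ge\delta .
\]
Integrating along the optimal trajectory and using Lemma 1 gives $\Theta\T\psi\le V_{W'}+C\varsigma|x|^2$ on $2\X_1$.

By (\ref{feas}), $\Theta_{W'}\in\mathcal F$. With (\ref{approx}) this yields $|\overline V_i-V_{W'}(x^i)|\le C\varsigma|x^i|^2$, and shows that the minimum in (\ref{critic}) is $O(\varsigma)$. Hence $G=\wh\Theta\T\psi-V_{W'}$ satisfies $|G|\le C\varsigma|x|^2$ at the points $x^i\in2\X_1$, and therefore on $2\X_1$. The Hessian of $G$ is bounded by $2M$. A difference quotient with step $\sqrt\varsigma|x|$ gives $|\nabla G|\le C\sqrt\varsigma|x|$ on $\X_1$. \eop

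The next lemma links the observer to the benchmark. If some controller has small excess cost, then a model that is accurate on the tube prescribes nearly the right input, even if its parameter is far from $W$.

\emph{Lemma 5:} There are $\tau_0,\Lambda_0>0$, and for every $C_1$ there is a $C_2$, with the following property. Suppose that $\tau,b>0$, $\max\{\tau,b\tau\}\le\tau_0$, $\nu\le\tau^n$, and
\[
\omega(\nu)\le b^2\tau,\qquad \tau^nN_{W'}(\tau,\Lambda_0b)\le C_1\nu .
\]
Then $|E_{W'}|\le C_2(b+\nu\tau^{1-n})$ on $[0,4\tau]$.

\emph{Proof:} Take a controller with $\Rg(1)\le2b^2\tau$ for both $W$ and $W'$ and all $\|v\|\le\nu$. Let $(x,u)$ be its trajectory for the plant $W$ with $v=0$. Let $\sigma\in(0,1]$, and work on $[0,\sigma\tau]$. By (\ref{regret}) and the Cauchy--Schwarz inequality, $\int|u-u_W(x)|\le Cb\tau\sqrt\sigma$. Gronwall's inequality gives
\[
\sup|x-x^*|+\int|u-u^*|\le Cb\tau\sqrt\sigma\le1/2
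\]
for small $\tau_0$. Integration along the chain gives $|S_\tau^{-1}(x-x^*)|\le\Lambda_0b$ for some constant $\Lambda_0\ge1$, which we now fix.

Write $N=N_{W'}(\tau,\Lambda_0b)$. Since $\Delta_{W'}$ is affine in $u$,
\[
|\Delta_{W'}(x,u)|\le N(1+|u-u^*|/b).
\]
Hence $\int|\Delta_{W'}(x,u)|\le CC_1\sqrt\sigma\,\nu\tau^{1-n}$.

Let $x'$ be the response of the plant $W'$ from $x_0$ to the same input $u$. As $\int(1+|u|)\le C$, Gronwall's inequality gives $|x'-x|\le CC_1\sqrt\sigma\,\nu\tau^{1-n}$ while $x'\in\X_1$. Fix $\sigma$, depending on $C_1$, so that this bound is at most $\nu\tau^{1-n}$. Since $\nu\tau^{1-n}\le\tau\le1/2$, the state $x'$ stays in $\X_1$. After $n-1$ integrations we get $|x_1'-x_1|\le\nu$.

Thus $v=x_1-x_1'$, extended by zero, is an admissible noise for the plant $W'$. With it, both plants produce the same measurement on $[0,\sigma\tau]$. By causality and uniqueness, $(x',u)$ is the closed-loop trajectory there. So both $u-u_W(x)$ and $u-u_{W'}(x')$ have $L^2$ norm $O(b\sqrt\tau)$. The policies are Lipschitz on $\X_1$, whence
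\[
\|E_{W'}\|_{L^2(0,\sigma\tau)}\le C\sqrt\tau\,(b+\nu\tau^{1-n}).
\]
Apply Lemma 2(a) to $E_{W'}$, and let $P_\tau$ be the Taylor polynomial of $E_{W'}(\tau\,\cdot)$. If $\tau_0$ is small, independently of $\sigma$, then
\begin{align*}
\sup_{[0,4\tau]}|E_{W'}|&\le C\|P_\tau\|\le C\sigma^{-D}\|P_{\sigma\tau}\|\\
&\le C\sigma^{-D}(\sigma\tau)^{-1/2}\|E_{W'}\|_{L^2(0,\sigma\tau)} .
\end{align*}
This proves the lemma. \eop

\emph{Theorem 2:} Let A1 and A2 hold, and let $d$ satisfy (\ref{d}). There are $h,\Lambda,\eps^*,\lambda,C>0$ such that the closed loop formed by (\ref{plant}), (\ref{LS}) and (\ref{critic})--(\ref{reg}) has the following properties. Let $\eps<\eps^*$, $(x_0,W)\in\X_0\times\W$, $\|v\|\le\nu$ and $2^{-J}\le\nu$. Suppose that one of the conditions
\[
\text{(i)}\ \ \nu\le\eps^{n+d},\qquad\text{(ii)}\ \ \nu^{1/n}+\omega(\nu)\le\eps/\ell
\]
holds. Then:
\begin{itemize}
\item For all $t\ge0$,
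\begin{equation}\label{state}
|x(t)-x^*(t)|\le C(\sqrt\eps\,e^{-\lambda t}+\|v\|),
\end{equation}
and $|x(t)-\wh x(t)|$ obeys the same bound for $t\ge\eps$.
\item For all $T\ge0$,
\begin{equation}\label{cost}
\Rg(T)\le C(\eps+\|v\|^2T).
\end{equation}
\item The learned parameter and policy satisfy, for $x\in\X_1$,
\begin{gather}
|\wh W-W|\le C\nu(\ell/\eps)^{(d+1)/2},\label{par}\\
|\wh u_{\wh W}(x)-u_W(x)|\le C(\sqrt\varsigma+|\wh W-W|)|x| .\label{pol}
\end{gather}
\end{itemize}

\emph{Proof:} In both cases $\nu\le\eps^n$ and $\nu\le\eps/\ell$. In particular, $\nu h_k^{-n}\le2^{-k}\le b_k$. Also $\sqrt\varsigma\le b_k$ for $k<K$. We take $h\le\min\{h^*,\tau_0\}$ and $\Lambda\ge\Lambda_0$. By (\ref{sums}), $a_kh_k\le h$ once $\eps^*$ is small in terms of $h$ and $\Lambda$.

\emph{Step 1 (The learning phase).} We prove (\ref{close}) by induction. The constants in the induction do not depend on $h$ or $\Lambda$. On $I_0$ we have $\wh x=0$ and $u=a_0p_0$, so (\ref{close}) holds if $\eta\Lambda\ge\sup|u^*|$.

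Assume (\ref{close}) up to $k$, and put $W'=\wh W_{k+1}$. Theorem 1 applies. We claim that
\begin{equation}\label{key}
|E_{W'}|\le Cb_k\quad\text{on }[0,4h_k].
\end{equation}
In case (i), use (\ref{est1}) and Lemma 3 with $b=2^{-2k/3}$. Since $3n+d\ge4$,
\begin{equation}\label{keyi}
|W'-W|\le C2^{-k(n+d)+2k(d+1)/3}\le C2^{-2k/3}.
\end{equation}
This gives (\ref{key}) by Lemma 1. In case (ii), $\omega(\nu)\le\eps/\ell\le b_k^2h_k$. Then (\ref{key}) follows from (\ref{est1}) and Lemma 5 with $\tau=h_k$ and $b=b_k$.

Suppose $k+1<K$, and note that $I_{k+1}\subset[0,4h_k]$. Let $Y(x)=Ax+BF_{W'}(x,u_{W'}(x))$. While $\wh x\in\X_1$, Lemma 4 gives $\dot{\wh x}=Y(\wh x)+O(b_k)$. By (\ref{est1}) and (\ref{key}),
\begin{align*}
\dot x^*&=Y(x^*)-B\big(g_{W'}(x^*)E_{W'}+\Delta_{W'}(x^*,u^*)\big)\\
&=Y(x^*)+O(b_k).
\end{align*}
Theorem 1 gives $|\wh x-x^*|\le Ca_kh_k$ at $t_{k+1}$. Gronwall's inequality extends this bound to $I_{k+1}$, so $\wh x$ stays in $\X_1$ for small $h$. On $I_{k+1}$ we obtain
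\[
|\wh u_{W'}(\wh x)-u^*|\le C(b_k+a_kh_k)\le C(\Lambda^{-1}+h)a_{k+1}.
\]
Fix $h$ and $\Lambda$ so that $C(\Lambda^{-1}+h)\le\eta$. This closes the induction. From now on constants may depend on $h$ and $\Lambda$.

On $I_k$ we have $|u-u_W(x)|\le Ca_k$. By (\ref{sums}), $\Rg(t_K)\le C\eps$. Moreover, $x-x^*$ is $O(\sqrt\eps)$ on $[0,t_K]$, and $\wh x-x^*$ is $O(\sqrt\eps)$ on $[\eps,t_K]$. Since $h_{K-1}>h/4$, (\ref{est1}) and Lemma 3 with $b=\sqrt{\eps/\ell}$ give (\ref{par}). Lemmas 1 and 4 give (\ref{pol}).

\emph{Step 2 (The model stays accurate along $x^*$).} Write $\Delta=\Delta_{\wh W}$ and $E=E_{\wh W}$. For $0\le t\le h$, (\ref{key}) with $k=K-1$ gives $|E(t)|\le C\sqrt\eps$. By (\ref{est1}), $|\Delta|\le C\eps/\ell$ on a ball of radius $c\sqrt{\eps/\ell}$ around $(x^*(t),u^*(t))$. The second derivatives of $\Delta$ are bounded there. Hence its gradient in $(x,u)$ at the center is $O(\sqrt\eps)$.

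We apply Lemma 2(b), with $\theta=(x_0,W,\wh W)$, to
\[
e^{\lambda t}E(t),\qquad e^{\lambda t}\Delta(x^*,u^*),\qquad\nabla\Delta(x^*,u^*).
\]
To check its hypothesis, extend the optimal closed-loop vector field holomorphically, using Lemma 1. For complex $\theta$ near a given real point, this field vanishes at $0$ and has a Hurwitz Jacobian there. A quadratic Lyapunov function gives uniform exponential decay in a small complex ball. By continuous dependence, $x^*$ enters this ball at a fixed time. The functions $E$ and $\Delta(x^*,u^*)$ are $O(|x^*|)$. So all three functions are bounded for small $\lambda>0$, and compactness gives a common $\lambda$.

Lemma 2(b), and the limit $t\to\infty$ for the gradient, give
\begin{equation}\label{tail}
\begin{gathered}
|E(t)|+|\Delta(x^*(t),u^*(t))|\le C\sqrt\eps\,e^{-\lambda t},\quad t\ge0,\\
|\nabla\Delta(0,0)|\le C\sqrt\eps .
\end{gathered}
\end{equation}

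\emph{Step 3 (The regulation phase).} Let $Z=(x,\wh x)$ and $Z^*=(x^*,x^*)$. Let $\mathbf F$ be the vector field of (\ref{plant}) and (\ref{reg}) with $v=0$ and with $u_{\wh W}$ in place of $\wh u_{\wh W}$. For $t\ge t_K$, while $|Z-Z^*|\le1$, Lemma 4 and (\ref{tail}) give
\begin{align*}
\dot Z&=\mathbf F(Z)+O(\sqrt\eps|Z|+\|v\|),\\
\dot Z^*&=\mathbf F(Z^*)+O(\sqrt\eps\,e^{-\lambda t}).
\end{align*}
By (\ref{tail}), the Jacobian of $\mathbf F$ at $0$ is $\mathbf A+O(\sqrt\eps)$, where $\mathbf A$ is the Jacobian obtained when the plant parameter equals $\wh W$. In the coordinates $(x,x-\wh x)$, the matrix $\mathbf A$ is block triangular. Its diagonal blocks are the linearized optimal closed loop and the observer matrix. Thus $\mathbf A$ lies in a compact set of Hurwitz matrices.

Decrease $\lambda$ so that $|Z^*|\le Ce^{-\lambda t}$ and so that $\mathbf A$ contracts at rate $3\lambda$ in a quadratic norm that is uniformly equivalent to $|\cdot|$. Let $\varrho$ be this norm of $Z-Z^*$. The second derivatives of $\mathbf F$ are bounded, so almost everywhere
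\begin{align*}
\dot\varrho\le{}&\big(-3\lambda+Ce^{-\lambda t}+C\sqrt\eps+C\varrho\big)\varrho\\
&+C(\sqrt\eps\,e^{-\lambda t}+\|v\|).
\end{align*}
We have $\varrho(t_K)\le C\sqrt\eps$, and $e^{-\lambda t}$ is integrable. As long as $C\sqrt\eps+C\varrho\le\lambda$ and $|Z-Z^*|\le1$, it follows that
\[
\varrho\le C(\sqrt\eps\,e^{-\lambda t}+\|v\|).
\]
For small $\eps^*$ this bound keeps both conditions strict, so it holds for all $t\ge t_K$. This proves the first assertion. Finally,
\[
|u-u_W(x)|\le C(\sqrt\eps|\wh x|+\varrho+|E|)\le C(\sqrt\eps\,e^{-\lambda t}+\|v\|),
\]
and (\ref{cost}) follows from (\ref{regret}). \eop

\emph{Theorem 3:} Let A1 and A2 hold. Suppose that for some $x_0\in\X_0$, $W,W'\in\W$ and integer $j\ge0$, both $f_{W'}-f_W$ and $g_{W'}-g_W$ have order at least $j$ at $x_0$, and $u_{W'}(x_0)\ne u_W(x_0)$. Then there is a $c>0$ such that, for all small $\nu$,
\[
\Rg^*(\nu)\ge\omega(\nu)\ge c\,\nu^{1/(n+j)} .
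\]

\emph{Proof:} Put $\tau=\nu^{1/(n+j)}$. By (\ref{box}) and Definition 1, $\tau^nN_{W'}(\tau,1)\le C_1\nu$ for some $C_1$. Fix $b\in(0,1/\Lambda_0]$ with $2C_2b<|E_{W'}(0)|$. If $\omega(\nu)\le b^2\tau$ for some small $\tau\le b$, Lemma 5 gives $|E_{W'}(0)|\le C_2(b+\tau)$, a contradiction. \eop

\emph{Corollary 1:} Let A1 and A2 hold, let $\nu>0$ be small, and let $2^{-J}\le\nu$. The following bounds hold for all $(x_0,W)\in\X_0\times\W$, $\|v\|\le\nu$ and $T\ge0$.

(a) The choice $\eps=\nu^{1/(n+d)}$ gives
\[
\Rg(T)\le C(\nu^{1/(n+d)}+\nu^2T).
\]
If the hypothesis of Theorem 3 holds with $j=d$, then $\Rg^*(\nu)$ has exact order $\nu^{1/(n+d)}$.

(b) Suppose only that the restriction of $u_W$ to $\X_0$ is not the same for all $W\in\W$. The choice $\eps/\ell=\nu^{1/n}+\Rg^*(\nu)$ gives
\[
\Rg(T)\le C\big(\Rg^*(\nu)\log(1/\nu)+\nu^2T\big).
\]

\emph{Proof:} Part (a) follows from case (i) of Theorem 2 and from Theorem 3. It implies $\Rg^*(\nu)\to0$, so the $\eps$ in (b) is below $\eps^*$ for small $\nu$. It satisfies (ii) for every $(x_0,W)$. Theorem 3 with $j=0$ gives $\nu^{1/n}\le C\Rg^*(\nu)$, and $\eps\ge\nu$ gives $\ell\le\log_2(1/\nu)$. Now use (\ref{cost}). \eop

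\emph{Remark 4 (The Noise-Free Case):} For $v=0$, Theorem 2 applies with $\nu=2^{-J}$ and any large $J$. With $\eps$ fixed, $x$ and $x-\wh x$ tend to zero exponentially, and the infinite-horizon cost is at most $V_W(x_0)+C\eps$. The parameter error decreases geometrically in $J$. In \cite[Theorem~2]{RX}, the state and the estimation errors are shown to reach neighborhoods of zero.

\emph{Remark 5 (Smooth Systems):} In case (i), the bounds (\ref{state}), (\ref{cost}) and (\ref{pol}) remain true for $C^\infty$ data that satisfy (\ref{d}), if one takes $h=\eps^{1/4}$. Lemma 1, with $C^\infty$ in place of analytic, and Lemmas 3 and 4 keep their proofs. Lemma 2 is used twice. In Step 2 of Theorem 1, use Taylor polynomials of degree $4d+5$ instead. The remainder is $O(\Lambda h^2\eps^{d+1}|W'-W|)$. By Lemma 3 with $b=2^{-k}$ it is $O(\Lambda h^2N_{W'})$, and hence $O(h\|P\|)$ for small $\eps$. In Step 2 of Theorem 2, (\ref{keyi}) with $k=K-1$ gives $|\wh W-W|\le C\sqrt\eps$, which implies (\ref{tail}) directly.

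\section{Examples}\label{S5}

\subsection{The System of Ran and Xie}

The example of \cite{RX} has $n=2$, $g=\sin x_1+2$, $R=1$, and
\begin{align*}
f_W&=-x_1+W_1x_2+W_2(x_1+x_2)g^2,\\
Q&=2x_1^2+2x_1x_2+x_2^2 .
\end{align*}
At $W=(-1.5,0.5)$ the value function is $1.5x_1^2+2x_1x_2+x_2^2$. Let $\W$ be a small ball around this point, as in Remark 1.

A nonzero function $\varphi=w_1x_2+w_2(x_1+x_2)g^2$ has order at least two at $x$ exactly when $\varphi=\partial_2\varphi=x_2\partial_1\varphi=0$ there. These equations force $x_1=0$, $w_1=-4w_2$ and $x_2\in\{0,-1\}$. At $(0,0)$ the coefficient of $z_1$ is $4w_2$. At $(0,-1)$ the coefficient of $tz_2$ is $-4w_2$. Hence $d(x_0)=2$ at these two points, and $d(x_0)=1$ elsewhere. Corollary 1 gives $\Rg^*(\nu)=O(\nu^{1/4})$ for every compact $\X_0$, and $O(\nu^{1/3})$ if $\X_0$ omits the two points.

For the lower bound take $x_0=(0,r)$ and $w=(-4,1)$. Then $\varphi(x_0)=0$ and $\varphi=4x_1+O(|x|^2)$. Moving $W$ along $w$ therefore changes the linearization only through $\alpha=\partial_1f_W(0)$, at rate $4$. The quadratic part $x\T Px$ of $V_W$ satisfies
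\[
2+2\alpha P_{12}-4P_{12}^2=0,\quad 1+2P_{12}+P_{22}-4P_{22}^2=0 .
\]
At $\alpha=P_{12}=P_{22}=1$ we find $dP_{22}/d\alpha=2/21$. The derivative of $u_W(0,r)$ along $w$ is thus $-16r/21+O(r^2)$. For small $r\ne0$, Theorem 3 applies with $j=1$. If $\X_0$ contains such a point and omits the two exceptional points, the minimax excess cost has exact order $\nu^{1/3}$.

\subsection{Sharpness for All $n\ge2$ and $d\ge0$}

Take $g=1$, $Q=|x|^2$, $R=1$ and $f_W=W\varphi$, with $W$ in a small interval around $0$. At $W=0$ the problem is linear quadratic. Let $A_c$ be its closed-loop matrix and $\kappa=\partial_nV_0$, a nonzero linear form. The function $U=\partial_WV_W|_{W=0}$ is the unique solution of
\begin{equation}\label{sens}
\nabla U\T A_cx+\kappa\varphi=0,\qquad U(0)=0 .
\end{equation}
Choose $x_0$ with $Ax_0\ne0$ and $\kappa(x_0)\ne0$. Then $A_cx_0$ and $B$ are linearly independent. In flow-box coordinates near $x_0$, the differential equation in (\ref{sens}) with $\varphi_0=(x_n-x_{0,n})^d$ has a local solution $U_0$ with $\partial_nU_0(x_0)=1$.

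Choose a polynomial $U$ divisible by $\kappa^2$ whose Taylor polynomial of degree $d+1$ at $x_0$ is that of $U_0$. Define $\varphi$ by (\ref{sens}). It is a polynomial with $\varphi(0)=0$ and $\varphi=\varphi_0+O(|x-x_0|^{d+1})$, so its order at $x_0$ is $d$. Also $\partial_Wu_W(x_0)=-1/2$ at $W=0$. If $\X_0$ is a small ball around $x_0$, Corollary 1(a) shows that $\Rg^*(\nu)$ has exact order $\nu^{1/(n+d)}$.

\subsection{Necessity of the Term $\nu^2T$}

Consider a known linear plant with quadratic cost and an eigenvalue $\mu>0$, with eigenvector $w=(1,\mu,\dots,\mu^{n-1})\T$. Let $\X_0$ be a ball around $0$, and let $\nu$ be small. For independent uniform signs $s_i$ put
\[
x_0=\frac\nu5\sum_{i\ge0}s_i3^{-i}w,\qquad v(t)=-\frac\nu5e^{\mu t}\sum_{i\ge j}s_i3^{-i},
\]
where $j$ is defined by $3^j\le e^{\mu t}<3^{j+1}$. Then $\|v\|\le\nu$. For any controller, the measurement and the input up to time $t$ do not depend on $s_j$. The state $x(t)$ contains the term $(\nu/5)s_j3^{-j}e^{\mu t}w$. Also $u_W(w)\ne0$, since the optimal closed loop is stable. Averaging (\ref{regret}) over the signs shows that every controller has $\Rg(T)\ge c\nu^2T$ for some $x_0$ and $v$. Thus the second term in (\ref{cost}) cannot be removed in general.

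\section{Conclusion}\label{S6}

For analytic systems satisfying A1 and A2, we have given an output-feedback RL scheme that tolerates bounded measurement noise and an unknown control coefficient, and that assumes no excitation. In the nondegenerate case its excess cost has the optimal order in the noise level. With suitable tuning it is within a logarithmic factor of the optimum whenever the optimal initial input depends on the parameter.

The constants come from compactness and Noetherian arguments and are not explicit. The tuning in Corollary 1(b) uses the value of $\Rg^*(\nu)$. We do not know whether the logarithmic factor there can be removed.

\end{document}
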